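# HOW DETERMINISTIC IS A RANDOM NEURAL NETWORK? SHARP WORST-CASE FLUCTUATIONS OF THE TRAINING ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines how far the training error of an extreme learning machine can be from deterministic. We consider $n$ independent neurons with a $\lambda$-Lipschitz activation, an arbitrary data matrix $X$ with $T$ columns, normalized labels and a ridge parameter $\gamma$. Let $\theta=\lambda^2\|X\|^2/(\gamma nT)$. For Gaussian or log-Sobolev weights, we prove that the worst-case variance is $\min\{1,\theta/\log(2+n\theta)\}$, up to absolute constants. Under the weaker concentration assumption of Louart and Couillet, it is $\min\{1,\theta\log(2+n\theta)\}$. The Gaussian worst case is a ReLU with a bias depending on $n$. For the plain ReLU with centered Gaussian weights, fixed $\gamma$ and proportional dimensions, we construct data with bounded entries on which the error fluctuates by at least $\exp(-C\sqrt{\log n})$. No deterministic formula predicts it at a polynomial rate.

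***Index Terms*—** Neural networks, random matrix theory, extreme learning machines, superconcentration, lower bounds.

## 1. INTRODUCTION

Random matrix theory describes a large neural network by replacing its random performance with a deterministic number. Louart and Couillet [1] did so for the extreme learning machine (ELM), a network with one hidden layer of $n$ random neurons and a readout trained by ridge regression. They let $n$, the input dimension $p$ and the sample size $T$ grow proportionally. They assume that the rows of the weight matrix $W$ are concentrated, that the activation is Lipschitz, and that $\|X\|=O(\sqrt n)$. Complete proofs for the training error appear in [2], with accuracy $n^{-1/2+\varepsilon}$, for weights that are Lipschitz functions of Gaussian variables.

The assumption on the data is restrictive. A matrix of uncentered images, with entries in $[-1,1]$, typically has norm of order $n$. Later refinements keep this assumption or require concentrated features [3, 4, 5], possibly only through their quadratic forms [6, 7]. One large spike added to a random isotropic matrix is treated in [8], and sampling with a logarithmic excess over the effective dimension in [9]. For arbitrary $X$, the best variance bound we know of is the one given by the Poincaré inequality. It is of order $\theta=\lambda^2\|X\|^2/(\gamma nT)$, and so does not vanish on such images.

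We ask here how well *any* deterministic formula can predict the training error. With $L=\log(2+n\theta)$, the answer is as follows (Theorem 1 and Corollary 1).

| Assumption on the rows of $W$ | Worst-case variance | Always asymptotically deterministic iff |
|---|---|---|
| Log-Sobolev (e.g., Gaussian) | $\min\{1,\theta/L\}$ | $\Vert X\Vert=o(n\sqrt{\log n})$ |
| Poincaré | $\min\{1,\theta\}$ | $\Vert X\Vert=o(n)$ |
| Concentration, as in [1] | $\min\{1,\theta L\}$ | $\Vert X\Vert=o(n/\sqrt{\log n})$ |

The middle column holds for all $n$ and $\theta$, up to absolute constants. The last column concerns convergence in probability, with proportional dimensions and fixed $\lambda,\gamma$; the activation may depend on $n$. In particular, with Gaussian weights the training error is asymptotically deterministic on all data with bounded entries, but only at the rate $(\log n)^{-1/2}$ in the worst case. Theorem 2 shows that no polynomial rate holds on such data even for the plain ReLU.

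The first line is an instance of superconcentration [10, 11]. When each neuron is well reproduced by the others, we derive it from the inequality of Falik and Samorodnitsky [12], used as in [13]. In the opposite case we use a different argument, based on a negativity property of the off-diagonal resolvent entries. The ReLU example combines the Radon representation of [14] with barycenter-preserving sampling, an idea from [15].

## 2. SYSTEM SETTING

The network receives inputs $X=[x_1,\dots,x_T]\in\mathbb R^{p\times T}$ with labels $Y\in\mathbb R^{1\times T}$, normalized by $\|Y\|^2=T$. The matrix $W\in\mathbb R^{n\times p}$ has rows $w_i^{\mathsf T}/\sqrt n$, where $w_1,\dots,w_n$ are independent with common law $\mu$. With $\Sigma=\sigma(WX)$, the readout $\beta$ minimizes $\frac1T\|\beta^{\mathsf T}\Sigma-Y\|^2+\gamma\|\beta\|^2$, and $E_{\rm train}=\frac1T\|\beta^{\mathsf T}\Sigma-Y\|^2$.

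It is convenient to set $Z=\Sigma/\sqrt{\gamma T}$. Its rows are $z_i^{\mathsf T}$, where
$$z_i=F(w_i),\qquad F(w)=\frac{\sigma(X^{\mathsf T}w/\sqrt n)}{\sqrt{\gamma T}}.$$
Define the unit vector $u=Y^{\mathsf T}/\sqrt T$ and the resolvents
$$R=(I_T+Z^{\mathsf T}Z)^{-1},\qquad \tilde R=(I_n+ZZ^{\mathsf T})^{-1}.$$
Then $R=\gamma Q(\gamma)$ in the notation of [1], and
$$g:=E_{\rm train}=u^{\mathsf T}R^2u\in[0,1].$$
Since $\operatorname{Var}g=\min_e\mathrm E(g-e)^2$, a lower bound on the variance applies to every deterministic approximation $e$.

We write $\mathrm E_i$, $\operatorname{Var}_i$ and $\nabla_i$ for operations in the variable $w_i$ alone. Outside Section 3.4, $c$ and $C$ are positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

## 3. MAIN RESULTS

No relation between $n$, $p$ and $T$ is imposed unless stated.

### 3.1. Concentration of measure preliminaries

**Assumption 1** (Weights). *The law $\mu$ satisfies one of the following conditions, where $f$ ranges over bounded $C^1$ functions with bounded gradient.*

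- **(LS)** $\operatorname{Ent}(f^2):=\mathrm E f^2\log(f^2/\mathrm Ef^2)\le2\,\mathrm E\|\nabla f\|^2$.
- **(P)** $\operatorname{Var}f\le\mathrm E\|\nabla f\|^2$.
- **(C)** *If $\mu(A)\ge\frac12$, then $\mu\{\operatorname{dist}(\cdot,A)>t\}\le2e^{-t^2/2}$ for all $t>0$.*

For proportional dimensions, (C) is Assumption 1 of [1], up to a constant rescaling of $\mu$. The examples given there (Gaussian, uniform and strongly log-concave weights) satisfy (LS) up to such a rescaling. The law $\mathcal N(0,I_p)$ satisfies all three conditions.

We use the following standard facts [16]. Condition (LS) implies (P), and both pass to product measures. Under (LS), a $K$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2)}$. For any $\mu$, the Efron–Stein inequality gives $\operatorname{Var}g\le\sum_i\mathrm E\operatorname{Var}_ig$.

**Assumption 2** (Activation and data). *The function $\sigma$ is $\lambda$-Lipschitz, and $\lambda^2\|X\|^2/(\gamma nT)\le\theta$.*

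Thus $F$ is $\sqrt\theta$-Lipschitz. Throughout, we set
$$N=n\theta,\qquad L=\log(2+N).$$
Mollifying $\sigma$ preserves Assumption 2 and approximates $g$ uniformly. We therefore take $\sigma$ to be $C^1$ when proving upper bounds.

We first measure the influence of one neuron. Let $\alpha=ZRu$, $\alpha'=ZR^2u$ and $s_i=|\alpha_i|+|\alpha_i'|$. Since $\|R\|\le1$ and $\|ZR\|\le\frac12$, we have $\sum_is_i^2\le1$. A subscript $-i$ indicates that row $i$ is deleted, and we put
$$D_i=1+z_i^{\mathsf T}R_{-i}z_i=1/\tilde R_{ii}.$$

**Proposition 1** (Influence of a neuron).

1. *The gradient $\Gamma=\nabla_Zg$ satisfies $\|\Gamma\|_F\le2$ and $\|\tilde R^{-1/2}\Gamma\|_F\le4$.*
2. *$|g-g_{-i}|\le D_is_i^2$.*
3. *If hats denote replacement of $z_i$ by $z_i+\delta$, then $|g-\hat g|\le(s_i+\hat s_i)\|\delta\|$ and $|s_i-\hat s_i|\le C\|\delta\|$.*
4. *$\log D_i$ is $1$-Lipschitz in $Z$ for the Frobenius norm.*

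*Proof.* Differentiating $R$ gives
$$\Gamma=-2\big[\alpha(R^2u)^{\mathsf T}+\alpha'(Ru)^{\mathsf T}\big].$$
Item 1 follows from $ZR=\tilde RZ$ and $\|\tilde R^{1/2}Z\|\le1$.

The Sherman–Morrison formula gives $R_{-i}z_i=D_iRz_i$ and $R_{-i}u=Ru+\alpha_iR_{-i}z_i$. Hence
$$g_{-i}-g=2D_i\alpha_i\alpha_i'+\alpha_i^2\|R_{-i}z_i\|^2.$$
As $\|R_{-i}z_i\|^2\le D_i$, this proves item 2.

For the first part of item 3, insert $R-\hat R=R(\delta\hat z_i^{\mathsf T}+z_i\delta^{\mathsf T})\hat R$ into $R^2-\hat R^2=R(R-\hat R)+(R-\hat R)\hat R$. The second part holds because $Z\mapsto ZR$ and $Z\mapsto ZR^2$ have bounded differentials in operator norm: the factors $R$, $ZR$ and $ZRZ^{\mathsf T}$ all have norm at most one.

Finally, with $v=\tilde Re_i$,
$$\|\nabla_Z\tilde R_{ii}\|_F=2\|v\|\|Z^{\mathsf T}v\|\le\|v\|^2+\|Z^{\mathsf T}v\|^2=\tilde R_{ii},$$
which is item 4. ∎

Let $\Gamma_i^{\mathsf T}$ be the $i$-th row of $\Gamma$ and $J_F$ the Jacobian of $F$. The chain rule gives
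$$\nabla_ig=J_F(w_i)^{\mathsf T}\Gamma_i,\qquad \sum_i\|\nabla_ig\|^2\le4\theta.\tag{1}$$
Under (P), it follows that $\operatorname{Var}g\le4\theta$.

Now assume only (C). Fix all rows but $w_i$, let $M$ be a median of $g$, and let $a^2=\mathrm E_is_i^2$. The sets
$$\{g\le M,\ s_i\le2a\},\qquad\{g\ge M,\ s_i\le2a\}$$
both have measure at least $\frac14$. The $3$-neighborhood of each has measure at least $\frac12$, since otherwise (C) would fail for its complement. So the larger of the distances from $w_i$ to the two sets, denoted $r$, satisfies $\mu(r>t)\le Ce^{-ct^2}$.

By item 3 of Proposition 1,
$$|g-M|\le(s_i+2a)\sqrt\theta\,r,\qquad s_i\le2a+C\sqrt\theta\,r.$$
For $K>0$, use the first bound on $\{r^2\le K\}$ and both bounds on $\{r^2>K\}$. This yields
$$\operatorname{Var}_ig\le C\theta\big[(K+1)a^2+\theta e^{-cK}\big].$$
The Efron–Stein inequality and $\sum_is_i^2\le1$ then give $\operatorname{Var}g\le C\theta(K+1+Ne^{-cK})$. Taking $K=L/c$, we obtain the following.

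**Proposition 2** (First variance bounds). *Under Assumption 2, $\operatorname{Var}g\le4\theta$ if $\mu$ satisfies (P), and $\operatorname{Var}g\le C\theta L$ if $\mu$ satisfies (C).*

### 3.2. The logarithmic gain

Our objective is now to improve $\theta$ to $\theta/L$ under (LS). We need a property of $\tilde R$ that holds for any i.i.d. rows.

**Proposition 3** (Negativity of off-diagonal entries). *Let $i\ne j$ and fix all rows other than $w_i,w_j$. For every bounded measurable $h:\mathbb R^p\to\mathbb R^T$,*
$$\mathrm E_i\mathrm E_j\big[\tilde R_{ij}\langle h(w_i),h(w_j)\rangle\big]\le0.$$

*Proof.* Let $R_0$ be the resolvent $R$ with both rows deleted, and set
$$\kappa(w)=\big(1+F(w)^{\mathsf T}R_0F(w)\big)^{-1/2},\qquad v(w)=\kappa(w)R_0^{1/2}F(w).$$
Then $\|v(w)\|<1$. By the Schur complement formula, the $\{i,j\}$ block of $\tilde R$ is the inverse of $I_2+(z_k^{\mathsf T}R_0z_l)_{k,l\in\{i,j\}}$. Therefore
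$$\tilde R_{ij}=-\kappa(w_i)\kappa(w_j)\sum_{k\ge0}\langle v(w_i),v(w_j)\rangle^{2k+1}.$$
The terms of the series have a common sign and $|\tilde R_{ij}|\le1$, so we may integrate term by term. The expectation equals
$$-\sum_{k\ge0}\Big\|\mathrm E\big[\kappa(w)\,v(w)^{\otimes(2k+1)}\otimes h(w)\big]\Big\|^2\le0.\qquad∎$$

Assume (LS), and let $\Lambda=\log N$. We already know that $\operatorname{Var}g\le\min\{1,4\theta\}$. We may thus suppose that $N$ exceeds a large absolute constant and that $\theta\le\Lambda/1280$. It remains to prove $\operatorname{Var}g\le C\theta/\Lambda$.

In this range, $\Lambda^2/\theta\ge640\log n$. Indeed, if $\theta\le n^{-1/2}$, then $\Lambda^2/\theta\ge\Lambda^2\sqrt n$. Otherwise $\Lambda\ge\frac12\log n$, and $\Lambda^2/\theta\ge1280\Lambda$.

Let $\bar\ell=\mathrm E\log D_1$ and $\mathcal B=\{\max_i|\log D_i-\bar\ell|>\Lambda/8\}$. Item 4 of Proposition 1 gives
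$$\mathrm P(\mathcal B)\le2n\,e^{-\Lambda^2/(128\theta)}\le2n^{-4}.\tag{2}$$
We distinguish two cases according to the size of $\bar\ell$.

**Case 1: $\bar\ell\le\Lambda/4$.** Outside $\mathcal B$, every $D_i$ is at most $N^{3/8}$, so $\sum_i|g-g_{-i}|\le N^{3/8}$. By exchangeability and (2), $\mathrm E|g-g_{-i}|\le3N^{3/8}/n$.

Consider the martingale differences
$$\Delta_k=\mathrm E[g\mid w_1,\dots,w_k]-\mathrm E[g\mid w_1,\dots,w_{k-1}].$$
As $g_{-k}$ does not depend on $w_k$, we have $\mathrm E|\Delta_k|\le2\mathrm E|g-g_{-k}|$. Hence
$$U:=\sum_k(\mathrm E|\Delta_k|)^2\le36\,\theta N^{-1/4}.$$
The Falik–Samorodnitsky inequality [12, 13] is the first step in
$$\operatorname{Var}g\,\log\frac{\operatorname{Var}g}{U}\le\sum_k\operatorname{Ent}(\Delta_k^2)\le2\sum_{k,i}\mathrm E\|\nabla_i\Delta_k\|^2\le8\theta.$$
It follows from Jensen's bound $\operatorname{Ent}(\Delta^2)\ge\mathrm E\Delta^2\log\big(\mathrm E\Delta^2/(\mathrm E|\Delta|)^2\big)$ and the log-sum inequality. The second step is (LS). The third uses (1) and the fact that, for fixed $i$, the $\nabla_i\Delta_k$ are orthogonal in $L^2$ with sum $\nabla_ig$.

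Thus either $\operatorname{Var}g\le36\,\theta N^{-1/8}$, or the logarithm is at least $\Lambda/8$ and $\operatorname{Var}g\le64\,\theta/\Lambda$. Either bound suffices.

**Case 2: $\bar\ell>\Lambda/4$.** Outside $\mathcal B$, we now have
$$\zeta:=\max_i\tilde R_{ii}\le N^{-1/8}.$$
We show that the gradient decorrelates when a small fraction $\tau$ of the neurons is resampled. Let
$$P_i=\prod_{j\ne i}\big((1-\tau)\,\mathrm{Id}+\tau\mathrm E_j\big),\qquad b_i=P_i\Gamma_i,$$
and let $B$ be the matrix with rows $b_i^{\mathsf T}$.

Write $g=\sum_Sg_S$ for the orthogonal Hoeffding decomposition over subsets $S\subset\{1,\dots,n\}$. Since $1/k=\int_0^1t^{k-1}dt\le(1-\tau)^{k-1}+\tau$,
$$\operatorname{Var}g=\sum_i\sum_{S\ni i}\frac{\mathrm Eg_S^2}{|S|}\le\sum_i\mathrm E\operatorname{Var}_i(P_i^{1/2}g)+\tau\sum_i\mathrm E\operatorname{Var}_ig.$$
The operator $P_i^{1/2}$ acts only on the other rows, so it commutes with $\nabla_i$ and with multiplication by $J_F(w_i)^{\mathsf T}$. By (P) and (1),
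$$\mathrm E\operatorname{Var}_i(P_i^{1/2}g)\le\theta\,\mathrm E\|P_i^{1/2}\Gamma_i\|^2=\theta\,\mathrm E\langle b_i,\Gamma_i\rangle.$$
Summing over $i$, and using Cauchy–Schwarz with $\|\tilde R^{-1/2}\Gamma\|_F\le4$, we get
$$\operatorname{Var}g\le4\theta\Big[\big(\mathrm E\operatorname{tr}B^{\mathsf T}\tilde RB\big)^{1/2}+\tau\Big].\tag{3}$$

To bound the trace, put $\delta_{ij}=b_i-\mathrm E_jb_i$ for $i\ne j$. Then
$$\langle b_i,b_j\rangle=\langle\mathrm E_jb_i,\mathrm E_ib_j\rangle+\langle\delta_{ij},b_j\rangle+\langle b_i,\delta_{ji}\rangle-\langle\delta_{ij},\delta_{ji}\rangle.$$
By symmetry between the neurons, $\mathrm E_jb_i=h(w_i)$ and $\mathrm E_ib_j=h(w_j)$ for the same bounded function $h$, which depends on the remaining rows. By Proposition 3, the first term multiplied by $\tilde R_{ij}$ has nonpositive expectation.

For the other terms, $0\preceq\tilde R\preceq I$ gives $|\tilde R_{ij}|\le\zeta$ and $\sum_i\tilde R_{ij}^2\le\zeta$. Let $\Xi=\sum_{i\ne j}\|\delta_{ij}\|^2$. Including the diagonal, Cauchy–Schwarz yields
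$$\mathrm E\operatorname{tr}B^{\mathsf T}\tilde RB\le\mathrm E\big[\zeta\|B\|_F^2+2\sqrt{\zeta\Xi}\,\|B\|_F+\zeta\Xi\big]\le2\,\mathrm E\big[\sqrt\zeta\,(\|B\|_F^2+\Xi)\big].$$

On a Hoeffding component involving $k$ rows other than $w_i$, the operator $P_i$ acts as $(1-\tau)^k$, and $\sum_{j\ne i}(\mathrm{Id}-\mathrm E_j)$ acts as $k$. Since $k(1-\tau)^{2k}\le1/\tau$, we have $\mathrm E(\|B\|_F^2+\Xi)\le8/\tau$. Also $\|b_i\|\le2$ pointwise, so $\|B\|_F^2+\Xi\le16n^2$. Splitting along $\mathcal B$ and using (2),
$$\mathrm E\operatorname{tr}B^{\mathsf T}\tilde RB\le16N^{-1/16}/\tau+64n^{-2}.$$
Take $\tau=N^{-1/48}$ in (3). As $1/n=\theta/N\le\Lambda/N$, we conclude that
$$\operatorname{Var}g\le C\theta\,(N^{-1/48}+1/n)\le C\theta/\Lambda.$$

The two cases together establish the main upper bound.

**Proposition 4** (Logarithmic gain). *Under (LS) and Assumption 2, $\operatorname{Var}g\le C\theta/L$.*

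### 3.3. Worst-case network performance

We next show that all three bounds are attained. Let $v$ denote the target variance $\theta/L$, $\theta$ or $\theta L$. Each is continuous and increasing in $\theta$, and Assumption 2 allows us to decrease $\theta$. It therefore suffices to treat $v\le1$.

Let $p,T,\gamma$ be arbitrary. We take $\lambda=1$; other values follow on replacing $(\sigma,X)$ by $(\sigma(\lambda\,\cdot),X/\lambda)$. For a threshold $b$ to be chosen, set
$$x_j=\sqrt{n\gamma\theta}\,e_1,\qquad y_j=1,\qquad\sigma(t)=\big(t-b\sqrt{\gamma\theta}\big)_+.$$
Assumption 2 holds with equality. If $\xi_i$ is the first coordinate of $w_i$, then
$$g=(1+S)^{-2},\qquad S=\theta\sum_{i=1}^n(\xi_i-b)_+^2.$$
We shall arrange that
$$\mathrm ES=1,\qquad\operatorname{Var}S\asymp v,\qquad\mathrm E(S-1)^4\le Cv^2.\tag{4}$$

These properties imply $\operatorname{Var}g\ge cv$. Indeed, let $S'$ be an independent copy of $S$. By the Paley–Zygmund inequality, $|S-S'|\ge c\sqrt v$ with probability at least some absolute $c_1>0$. By Markov's inequality, $\max\{S,S'\}\le4/c_1$ except with probability $c_1/2$. On $[0,4/c_1]$, the derivative of $(1+s)^{-2}$ is bounded away from zero.

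Write $m_k=\mathrm E(\xi_1-b)_+^k$. The first condition in (4) reads $m_2=1/N$.

Suppose first that $N\ge14$. We satisfy this condition in three ways.

- For (LS), take $\mu=\mathcal N(0,I_p)$ and solve for $b$. Then $b\ge1$ and $m_k\asymp e^{-b^2/2}b^{-k-1}$ for $k=2,4,8$, so $b^2\asymp L$. Put $\ell=1/b$.
- For (P), take independent coordinates with density $e^{-2|t|}$, whose Poincaré constant is $1$, and solve for $b$. Then $b\ge0$ and $m_k\asymp e^{-2b}$ for $k=2,4,8$. Put $\ell=1$.
- For (C), take $b=0$, and let $\ell\ge2$ solve $\ell^2e^{-\ell^2/2}=1/N$, so that $\ell^2\asymp L$. Let $\mu$ give mass $e^{-\ell^2/2}$ to each of $\pm\ell e_1$ and the rest to $0$. Every set of measure at least $\frac12$ contains $0$, so (C) holds.

In each case $v\asymp\theta\ell^2$, $m_4\asymp\ell^2/N$ and $m_8\asymp\ell^6/N$. Moreover $m_2^2\le m_4/2$, because $\mathrm P(\xi_1>b)\le\frac12$. Hence
$$\operatorname{Var}S\asymp n\theta^2m_4\asymp v,\qquad\mathrm E(S-1)^4\le3(\operatorname{Var}S)^2+16n\theta^4m_8\le C(v^2+v^3),$$
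which gives (4).

If $N<14$, all three targets are of order $\theta$, and we use Gaussian weights. The solution of $m_2=1/N$ has $b\le2$. In this range, $(\xi_1-b)_+^2$ has mean and variance of order $1+b^2$, and fourth central moment at most $C(1+b^2)^2$. This follows by continuity for bounded $b$, and by expanding $(\xi_1-b)^2$ as $b\to-\infty$. Thus $1+b^2\asymp1/N$ and $\operatorname{Var}S\asymp n\theta^2/N=\theta$. Likewise $\mathrm E(S-1)^4\le C\theta^2$, so (4) holds again.

With Propositions 2 and 4, this proves our main result.

**Theorem 1** (Worst-case variance). *For $n\ge1$ and $\theta>0$, let $V_{\rm LS}$, $V_{\rm P}$ and $V_{\rm C}$ be the suprema of $\operatorname{Var}E_{\rm train}$ over all $\sigma,X$ satisfying Assumption 2, all $Y$ with $\|Y\|^2=T$, and all $\mu$ in the indicated class. For every $p,T,\gamma,\lambda$, with absolute implied constants,*
$$V_{\rm LS}\asymp\min\Big\{1,\frac{\theta}{\log(2+n\theta)}\Big\},\qquad V_{\rm P}\asymp\min\{1,\theta\},\qquad V_{\rm C}\asymp\min\{1,\theta\log(2+n\theta)\}.$$
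*The first lower bound is attained with Gaussian weights.*

Since $E_{\rm train}$ is bounded, it has a deterministic approximation in probability exactly when its variance tends to zero. Moreover, $\theta/L\to0$ if and only if $\theta=o(\log n)$, and $\theta L\to0$ if and only if $\theta=o(1/\log n)$. This identifies how far the condition $\|X\|=O(\sqrt n)$ of [1] can be relaxed.

**Corollary 1** (Thresholds for determinism). *Fix $\lambda,\gamma$ and let $n,p,T$ grow proportionally. Consider the statement that $E_{\rm train}-e_n\to0$ in probability for some deterministic $e_n$. It holds for all sequences of $\lambda$-Lipschitz activations, normalized labels, laws $\mu$ in the given class and data with $\|X\|\le r_n$ if and only if*

- *$r_n=o(n\sqrt{\log n})$, for (LS), or for Gaussian weights alone;*
- *$r_n=o(n)$, for (P);*
- *$r_n=o(n/\sqrt{\log n})$, for (C).*

### 3.4. The plain ReLU network

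The Gaussian example above uses a large bias to single out a few neurons. With $\sigma(t)=\max(t,0)$ and centered Gaussian weights, each nonzero input activates a neuron with probability $\frac12$. We shall instead choose many inputs and labels whose contributions almost cancel, except on a cone of weights of probability $1/n$.

Fix $\gamma,m>0$, let $p,T\ge mn$, and let $n$ be large. Constants may now depend on $\gamma$ and $m$. We work with standard Gaussian vectors $w=(w_0,w')\in\mathbb R\times\mathbb R^d$, where the odd integer $3\le d\le\sqrt{\log n}$ is chosen at the end.

**A function supported on a small cone.** Choose $\omega$ so that
$$\mathcal K=\{w:\ \|w'\|_\infty\le|w_0|/\omega\}$$
has probability $1/n$. This probability is at most $\mathrm E(|w_0|/\omega)^d\le(\sqrt d/\omega)^d$. At $\omega=d$ it would be at least $(c/d)^d>1/n$. Hence
$$d\le\omega\le\sqrt d\,n^{1/d}.$$
Let $\chi(s)=\exp(-(1-s^2)^{-1/2})$ on $(-1,1)$ and $\chi=0$ elsewhere. Define
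$$\psi(t)=\prod_{k=1}^d\chi(t_k),\qquad f(w)=\frac{|w_0|}{\omega}\,\psi\Big(\frac{\omega w'}{w_0}\Big).$$
The function $\psi$ is smooth, and $f$ vanishes outside $\mathcal K$.

Given $w\in\mathcal K$, the vector $t=\omega w'/w_0$ has density proportional to $(1+\|t\|^2/\omega^2)^{-(d+1)/2}$ on $[-1,1]^d$. This is within a factor $e$ of the uniform density. So $\mathrm E[\log(1/\psi(t))\mid\mathcal K]\le e\pi d/2\le5d$, and $\psi(t)\ge e^{-10d}$ with conditional probability at least $\frac12$.

The norm $\|w\|$ is independent of the direction of $w$, and exceeds $1$ with probability at least $\frac12$. Also $\|w\|^2\le2w_0^2$ on $\mathcal K$. There is thus a set $\mathcal K_0\subset\mathcal K$ of probability at least $1/(4n)$ on which
$$\|w\|\ge1,\qquad f(w)^2\ge4\rho\,(\gamma+\|w\|^2),\qquad\text{where }\rho:=C^{-d}n^{-2/d}.\tag{5}$$

**Representation by ReLU units.** Write $\psi(t)=\int\hat\psi(\xi)e^{i\xi\cdot t}d\xi$. As $d$ is odd, polar coordinates give
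$$\psi(t)=\int_{S^{d-1}}h_v(v\cdot t)\,dv,\qquad h_v(s)=\frac12\int_{\mathbb R}\hat\psi(rv)\,r^{d-1}e^{irs}\,dr.$$
By the Fourier slice theorem, $h_v$ is a real multiple of the $(d-1)$-th derivative of $s\mapsto\int_{v\cdot t=s}\psi$. It is therefore supported in $[-\sqrt d,\sqrt d]$, and $h_v(s)=\frac12\int|s-b|\,h_v''(b)\,db$. Consequently,
$$f(w)=\frac12\iint\Big|v\cdot w'-\frac b\omega w_0\Big|\,h_v''(b)\,db\,dv.$$
The product form of $\hat\psi$ gives
$$\iint|h_v''(b)|\,db\,dv\le2\sqrt d\int|\hat\psi(\xi)|\,\|\xi\|^2d\xi\le C^d.$$
The vectors $(-b/\omega,v)$ have norm between $1$ and $\sqrt2$, and $|s|=\sigma(s)+\sigma(-s)$. Hence
$$f(w)=\int_{S^d}\sigma(\xi\cdot w)\,d\nu(\xi)$$
for a signed measure $\nu$ with total variation $\|\nu\|\le C^d$.

**Reduction to $T$ units.** Let $M=\lfloor T/(3d+9)\rfloor$. By the usual volume argument, $S^d$ can be partitioned into at most $M$ cells of diameter at most $\eta=CM^{-1/d}$. Here $\eta\le Cn^{-1/d}\le\frac12$.

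Split $\nu$ by cell and by sign, and divide each piece into the fewest equal parts of mass at most $\|\nu\|/M$. This gives $\nu=\sum_{k\le3M}q_k\nu_k$, where $|q_k|\le\|\nu\|/M$ and each $\nu_k$ is a probability measure on one cell. The barycenter $c_k$ of $\nu_k$ has norm at least $\frac12$.

Draw independent points $\xi_k\sim\nu_k$ and set
$$f_k(w)=\sigma(\xi_k\cdot w)-\sum_{l=0}^d\frac{(\xi_k-c_k)_l}{\eta}\Big[\sigma\big((c_k+\eta e_l)\cdot w\big)-\sigma(c_k\cdot w)\Big].$$
The correction has mean zero, so $\tilde f=\sum_kq_kf_k$ has mean $f$.

We always have $|f_k(w)-\sigma(c_k\cdot w)|\le2\eta\|w\|$. If $|c_k\cdot w|>\eta\|w\|$, all the arguments of $\sigma$ have the same sign, and $f_k(w)=\sigma(c_k\cdot w)$ does not depend on $\xi_k$. The complementary event depends only on the direction of $w$ and has probability at most $C\sqrt d\,\eta$. Adding the variances and integrating over $w$, we can fix a realization of the $\xi_k$ such that
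$$\mathrm E_w(f-\tilde f)^2\le3M\,\frac{\|\nu\|^2}{M^2}\,Cd^{3/2}\eta^3\le C^dn^{-1-3/d}.\tag{6}$$

**The data.** Each $f_k$ uses $d+3$ units, with directions of norm at most $2$ and coefficients at most $\sqrt{d+1}$ in absolute value. By homogeneity of $\sigma$, and padding with zero vectors, we can write
$$\tilde f(w)=\frac AT\sum_{j=1}^Ty_j\,\sigma(a_j\cdot w),$$
with $y_j\in\{\pm1\}$, $A=C^d$ and $\|a_j\|^2\le\min\{1,m/(2d+2)\}$.

Let $O\in\mathbb R^{p\times(d+1)}$ have orthonormal columns and entries bounded by $\sqrt{2/p}$, for instance columns of the discrete cosine basis. Set $x_j=\sqrt n\,Oa_j$, which lies in $[-1,1]^p$. The network depends on $w_i$ only through the standard Gaussian vector $O^{\mathsf T}w_i$, which we again call $w_i$. Then
$$u^{\mathsf T}z_i=\frac{\tilde f(w_i)}{A\sqrt\gamma},\qquad\|z_i\|^2\le\frac{\|w_i\|^2}{\gamma}.$$

**The two outcomes.** Let $H=\sum_i(f-\tilde f)^2(w_i)$. By (5) and (6), $\mathrm EH\le C_1^dn^{-1/d}\rho$ for some $C_1\ge e$ independent of $d$ and $n$. Choose $d$ to be the largest odd integer not exceeding $\sqrt{\log n/(2\log C_1)}$. Then $\mathrm EH/\rho\le C_1^{-d}\to0$. So, with probability tending to one,
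$$H\le\rho\min\{1,\gamma/4\}.\tag{7}$$

With probability at least $\frac14$, no $w_i$ lies in $\mathcal K$. In that case $\|Zu\|^2=H/(\gamma A^2)$. Using $(1+s)^{-2}\ge1-2s$ and (7),
$$E_{\rm train}\ge1-2\|Zu\|^2\ge1-\frac{\rho}{2A^2}.$$

With probability at least $1-e^{-1/4}>\frac15$, some $w_i$ lies in $\mathcal K_0$. In that case (5) and (7) give $\tilde f(w_i)^2\ge\rho(\gamma+\|w_i\|^2)$. Since $R^2\preceq R\preceq(I+z_iz_i^{\mathsf T})^{-1}$,
$$E_{\rm train}\le1-\frac{(u^{\mathsf T}z_i)^2}{1+\|z_i\|^2}\le1-\frac{\rho}{A^2}.$$

Finally, $\rho/A^2\ge C^{-d}n^{-2/d}\ge e^{-C\sqrt{\log n}}$. We have proved the following.

**Theorem 2** (No polynomial rate for ReLU). *Fix $\gamma,m>0$. Let $\sigma(t)=\max(t,0)$, and let $W$ have independent $\mathcal N(0,1/n)$ entries. There is $C=C(\gamma,m)$ such that, for all large $n$ and all $p,T\ge mn$, one can find $X\in[-1,1]^{p\times T}$, $Y\in\{\pm1\}^{1\times T}$ and a number $e_*$ with*
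$$\mathrm P\Big(E_{\rm train}\ge e_*+e^{-C\sqrt{\log n}}\Big)\ge\frac15,\qquad\mathrm P\Big(E_{\rm train}\le e_*-e^{-C\sqrt{\log n}}\Big)\ge\frac15.$$
*In particular, for these data there is no $a>0$ and no deterministic sequence $e_n$ such that $n^a(E_{\rm train}-e_n)\to0$ in probability.*

## 4. CONCLUDING REMARKS

With Gaussian weights, the training error of an ELM remains asymptotically deterministic far beyond the data allowed in [1]. The accuracy $n^{-1/2+\varepsilon}$ of [2] does not extend with it, whatever formula is used. The law of $W$ also matters more than the setting of [1] reveals: the thresholds on $\|X\|$ for its concentration assumption and for its examples differ by a factor $\log n$.

Our upper bounds concern mean-square concentration around $\mathrm E[E_{\rm train}]$. They do not assert almost sure convergence, or that the formula of [1] still gives this mean. They also have no direct analogue for the test error. If all test inputs equal one vector orthogonal to the training data, a linear network with Gaussian weights returns a single Gaussian variable, conditionally on $\beta$, and no averaging occurs.

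One gap remains. For the plain ReLU with Gaussian weights, fixed $\gamma$, proportional dimensions and bounded entries, Theorems 1 and 2 place the worst-case standard deviation between $e^{-C\sqrt{\log n}}$ and $C/\sqrt{\log n}$. We do not know its exact order.
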